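\documentclass{article}
\usepackage[textwidth=6in,textheight=9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,array,natbib,tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtcolorbox{keybox}{colback=black!5,colframe=black!30,boxrule=0.4pt}
\newtcolorbox{exbox}{colback=green!4,colframe=green!40!black,boxrule=0.4pt}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{One Recursion for the Lucid Return: Cancelling Rewards to Contract and Correcting Them to Bound Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lucid return of \citet{wen2026} weights each imagined step of a world model by its trust. Their main theorem states that the resulting critic update contracts to the model's value function, and that its bias is at most a trust-weighted sum of one-step model errors. We prove the theorem, including its extension to state--action dependent trust, with one induction and one substitution. Subtracting the Bellman equation from the definition of the return cancels the rewards and gives the contraction and its fixed point together. The bias bound is this same fixed-point statement, applied to a model with corrected rewards. The proof uses no auxiliary lemma, and no expansion into $n$-step returns or temporal-difference errors.
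\end{abstract}

\section{Introduction}

An agent that learns in a world model trains its critic on imagined rollouts, and some imagined steps are more reliable than others. \citet{wen2026} therefore multiply the parameter of the $\lambda$-return by a trust that changes from step to step. Their Theorem~1, restated and extended in their App.~D.4, justifies this with three claims: the update is a contraction, its fixed point does not depend on the trust, and each model error is discounted by the trust that precedes it.

The theorem is elementary, but its proof contains two avoidable kinds of work. \textbf{(i) The return is expanded before it is bounded.} A lemma rewrites it as a mixture of $n$-step returns, whose weights must be computed, checked for sign and summed. \textbf{(ii) The three claims are proved separately.} The mixture gives the contraction, a backward recursion gives the fixed point, and a second recursion gives the bias. The argument is then revisited for trust that varies between rollouts.

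We replace this with two steps. \textbf{(1) Cancelling the rewards.} Measured from the model's value function, the expected return obeys a recursion with no rewards in it. Each step of this recursion averages and multiplies by $\gamma$, which proves the first two claims at once. \textbf{(2) Correcting the rewards.} If the model's one-step error is deducted from its rewards, its value function becomes the true one. Step~(1), applied to this model, proves the third claim.

Our contribution is this proof. The theorem belongs to \citet{wen2026}, and the two devices we combine are known in other settings, as Sec.~\ref{sec:prelim} records. Sec.~\ref{sec:method} contains the complete argument, and Sec.~\ref{sec:compare} compares it with the earlier routes.

\section{Preliminaries and Related Work}\label{sec:prelim}

\textbf{Imagined rollouts.}
Fix a policy $\pi$, a discount $\gamma\in(0,1)$, a parameter $\lambda\in[0,1]$ and a horizon $H\ge1$. The model and the environment are Markov decision processes on the same state and action spaces. As usual for statements in the supremum norm, rewards and critics are bounded and all functions are measurable. Let $\hat T$ and $T$ be the Bellman operators of $\pi$ in the model and in the environment. The value functions $\hat V^\pi$ and $V^\pi$ are their unique bounded fixed points.

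A rollout $s_0,a_0,r_0,s_1,\dots,s_H$ follows $\pi$ in the model from a given state $s_0$. Write $\E_t$ for expectation given $(s_0,a_0,\dots,a_{t-1},s_t)$, so that $(\hat Tf)(s_t)=\E_t[r_t+\gamma f(s_{t+1})]$. The model's \emph{one-step error} is $\eta=(\hat T-T)V^\pi$, and $\delta_j$ is the supremum of $|\eta|$ over the states reached after $j$ imagined steps.

\textbf{The lucid return.}
The \emph{trust} $\tau_t\in[0,1]$ is any function of $(s_0,a_0,\dots,a_{t-1},s_t)$ that does not depend on the critic. This covers both cases of \citet{wen2026}: a \emph{fixed profile}, where each $\tau_t$ is a constant, and trust that depends on $(s_{t-1},a_{t-1})$. Put $C_j=\tau_1\cdots\tau_j$, with $C_0=1$. For a critic $v$, the return is
\begin{equation}
  R_t=r_t+\gamma\big[(1-\lambda\tau_{t+1})\,v(s_{t+1})+\lambda\tau_{t+1}\,R_{t+1}\big],\qquad R_H=v(s_H),
  \label{eq:return}
\end{equation}
and the critic's update is $(\cR v)(s_0)=\E_0R_0$. The ordinary $\lambda$-return is the case $\tau\equiv1$.

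\textbf{Contraction with variable $\lambda$.}
That such updates contract is classical, and there are three standard arguments. The first writes the return as a convex combination of $n$-step returns \citep{watkins1989,daley2024}, as \citet{wen2026} do. The second starts from a weighted sum of temporal-difference (TD) errors, which shows the fixed point, and regroups it to obtain the contraction \citep[Lemma~1 and Thm.~1]{munos2016}. The third reads $\lambda$ as the continuation probability of a randomized stopping time and applies the strong Markov property \citep[Sec.~3.1]{yu2018}. Closer to our first step, \citet[App.~A.2]{gupta2026} define a gated $\lambda$-return operator through its one-step recursion, show that it contracts, and obtain a fixed point from Banach's theorem. Subtracting the Bellman equation is the textbook error analysis of value iteration; we apply it along the rollout.

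\textbf{Bias from model error.}
Writing a value gap as a discounted sum of one-step errors is the idea of the simulation lemma \citep{kearns2002} in its telescoping form \citep[Lemma~4.3]{luo2019}. \citet[Cor.~L.2]{shmueli2026} carry an error decomposition over to imagined $\lambda$-returns through the $n$-step mixture. Our second step borrows the auxiliary reward of \citet[Sec.~3.1]{rakhsha2022}, who move the error of an approximate model into its rewards to accelerate value iteration. None of these results is assumed below.

\section{Method}\label{sec:method}

We treat fixed and varying trust together. The parts are numbered as in the extended statement of \citet[App.~D.4]{wen2026}.

\begin{keybox}
\begin{theorem}[Contraction and bias bound]\label{thm:main}
(i) For any trust, fixed or varying, $\norm{\cR v-\cR v'}\le\gamma\norm{v-v'}$ for all critics $v,v'$, and the unique fixed point of $\cR$ is $\hat V^\pi$.

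(ii) For a fixed profile,
\[
  \norm{\cR V^\pi-V^\pi}\le\sum_{j=0}^{H-1}\gamma^j\lambda^jC_j\,\delta_j .
\]
(iii) For any trust and every starting state $s_0$,
\[
  \big|(\cR V^\pi-V^\pi)(s_0)\big|\le\sum_{j=0}^{H-1}\gamma^j\lambda^j\,\E_0\big[C_j\,|\eta(s_j)|\big].
\]
\end{theorem}
\end{keybox}

\subsection{Cancelling the rewards}\label{sec:cancel}

\begin{proof}[Proof of (i)]
Let $e=v-\hat V^\pi$ and $\zeta_t=\E_tR_t-\hat V^\pi(s_t)$. Apply $\E_t=\E_t\E_{t+1}$ to Eq.~\eqref{eq:return}, noting that $\tau_{t+1}$ is known at time $t+1$, and subtract the Bellman equation $\hat V^\pi(s_t)=\E_t[r_t+\gamma\hat V^\pi(s_{t+1})]$:
\begin{equation}
  \zeta_t=\gamma\,\E_t\big[(1-\lambda\tau_{t+1})\,e(s_{t+1})+\lambda\tau_{t+1}\,\zeta_{t+1}\big],\qquad \zeta_H=e(s_H).
  \label{eq:error}
\end{equation}
The bracket is a convex combination, so $|\zeta_{t+1}|\le\norm e$ implies $|\zeta_t|\le\gamma\norm e$, almost surely. By induction from $t=H$, Eq.~\eqref{eq:error} thus defines a linear map $L:e\mapsto\zeta_0$ of norm at most $\gamma$. Since $\cR v=\hat V^\pi+L(v-\hat V^\pi)$, the update is a $\gamma$-contraction that fixes $\hat V^\pi$, and hence fixes nothing else.
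\end{proof}

\subsection{Correcting the rewards}\label{sec:correct}

\begin{proof}[Proof of (ii) and (iii)]
Replace each reward $r_j$ by $r_j-\eta(s_j)$, keeping the transitions and the trust. The corrected model has value function $V^\pi$, because $\hat TV^\pi-\eta=TV^\pi=V^\pi$. By (i), its expected return with critic $V^\pi$ is therefore $V^\pi(s_0)$. In Eq.~\eqref{eq:return}, $r_j$ reaches $R_0$ through the factors $\gamma\lambda\tau_j,\dots,\gamma\lambda\tau_1$, so this says
\begin{equation}
  (\cR V^\pi)(s_0)-\sum_{j=0}^{H-1}\gamma^j\lambda^j\,\E_0\big[C_j\,\eta(s_j)\big]=V^\pi(s_0).
  \label{eq:bias}
\end{equation}
The triangle inequality gives (iii). For a fixed profile $C_j$ is constant, and $|\eta(s_j)|\le\delta_j$ gives (ii).
\end{proof}

\paragraph{In words.}
The return has no bias against the value function of the model that generates it. Its bias against the true value is therefore the weighted sum of the reward corrections that make the two values agree.

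\begin{exbox}
\textbf{Example.} Take one state, with reward $0$ in the environment and $1$ in the model, and let $H=2$ and $\gamma=\lambda\tau_1=\frac12$. Then $V^\pi=0$, $\hat V^\pi=2$ and $\eta=1$. Eq.~\eqref{eq:return} gives $\cR v=\frac54+\frac38v=2+\frac38(v-2)$. Correcting the rewards removes $1+\frac14$ from the return and leaves $\frac38v$, which fixes $V^\pi$. The bias is $\frac54$, so (ii) holds with equality.
\end{exbox}

\section{Comparison}\label{sec:compare}

\subsection{One recursion replaces the expansions}

Table~\ref{tab:routes} lists what each route needs in order to get from Eq.~\eqref{eq:return} to Thm.~\ref{thm:main}. \citet{munos2016} and \citet{yu2018} study off-policy learning rather than model bias. We count only the steps their arguments need in the present setting, and supply the bias step ourselves.

\begin{table}[ht]
\caption{\textbf{Routes to the theorem.} A dagger marks a step added to the cited argument.}
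\label{tab:routes}
\centering\footnotesize\setlength{\tabcolsep}{4pt}\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}P{2.6cm}P{3.2cm}P{3.0cm}P{2.4cm}P{2.6cm}@{}}
\toprule
route & established first & contraction & fixed point & bias\\
\midrule
mixture \citep{wen2026} & $n$-step expansion; sign and sum of its weights & bound each $n$-step term & a backward recursion & a second recursion, unrolled\\
TD errors \citep{munos2016} & Eq.~\eqref{eq:return} equals the TD sum$^\dagger$ & regroup; sign and sum of the coefficients & condition each term & condition each term$^\dagger$\\
stopping time \citep{yu2018} & a random cut-off whose return has mean $\cR v$ & the cut-off is at least one & strong Markov property & telescope up to the cut-off$^\dagger$\\
\midrule
this paper & nothing & \multicolumn{2}{c}{both from Eq.~\eqref{eq:error}} & (i), with rewards $r-\eta$\\
\bottomrule
\end{tabular}
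\end{table}

\textbf{The shortest combination.}
The earlier routes can also be mixed. The shortest mixture we know first derives
\begin{equation}
  R_0=v(s_0)+\sum_{j=0}^{H-1}\gamma^j\lambda^jC_j\big(r_j+\gamma v(s_{j+1})-v(s_j)\big)
  \label{eq:td}
\end{equation}
and conditions each term to obtain the fixed point and the bias. It then runs an induction on the difference of the returns of two critics to obtain the contraction. That induction alone is about as long as Sec.~\ref{sec:cancel}. Centring it at $\hat V^\pi$ makes it prove the fixed point as well, and the fixed point implies the bias, so Eq.~\eqref{eq:td} and its termwise conditioning drop out. The only coefficient we compute is that of $r_j$, which appears in the statement of the theorem.

\subsection{The finer estimate survives}

\citet[Prop.~9(i)]{wen2026} use the mixture weights a second time, to bound the bias when the critic is inexact. That bound also follows from the two steps above, and for varying trust too (App.~\ref{app:critic}). The factor $\kappa$ below is the counterpart of the contraction coefficient of \citet[Remark~1]{munos2016}.

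\begin{keybox}
\begin{corollary}[Bias with an inexact critic]\label{cor:critic}
Let $\kappa(s_0)=1-(1-\gamma)\sum_{j=0}^{H-1}\gamma^j\lambda^j\,\E_0C_j$. For any trust and any critic $v$,
\[
  \big|(\cR v-V^\pi)(s_0)\big|\le\kappa(s_0)\,\norm{v-V^\pi}+\sum_{j=0}^{H-1}\gamma^j\lambda^j\,\E_0\big[C_j\,|\eta(s_j)|\big].
\]
\end{corollary}
\end{keybox}

\section{Conclusion}

We proved the contraction and bias bound of the lucid return from a single reward-free recursion. In the learned model it gives the contraction and the fixed point, and in the corrected model it gives the exact bias. The argument needs only that each trust lies in $[0,1]$, is known once its step has been imagined, and does not depend on the critic.

\appendix
\section{Why an inexact critic needs no mixture}\label{app:critic}

This appendix is not used in the proof of Thm.~\ref{thm:main}.

\begin{proof}[Proof of Cor.~\ref{cor:critic}]
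\textit{Idea.} The worst error of the critic is a constant, and a constant can be moved into the rewards.

The coefficients in Eq.~\eqref{eq:error} are nonnegative, so $|Le|\le\norm e\,L\mathbf 1$ pointwise. To find $L\mathbf 1$, add $1-\gamma$ to every reward of the model. Its value function becomes $\hat V^\pi+\mathbf 1$, so, as in Sec.~\ref{sec:correct},
\[
  \big(\cR(\hat V^\pi+\mathbf 1)\big)(s_0)+(1-\gamma)\sum_{j=0}^{H-1}\gamma^j\lambda^j\,\E_0C_j=\hat V^\pi(s_0)+1 .
\]
Since $\cR(\hat V^\pi+\mathbf 1)=\hat V^\pi+L\mathbf 1$, this gives $L\mathbf 1=\kappa$. Finally,
\[
  \cR v-V^\pi=L(v-V^\pi)+(\cR V^\pi-V^\pi),
\]
and Thm.~\ref{thm:main}(iii) bounds the last term.
\end{proof}

\end{document}
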